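# Exact detection boundaries for rare signals in analytic models with nuisance parameters and logarithmic sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $p$ responses follows a parametric model with its own unknown parameter in a compact set. We test whether a linear hypothesis fails for a fraction $p^{-\kappa}$ of them, and find the exact detection boundary when the number $n$ of replicates of a design is proportional to $\log p$. For real analytic models with a regular log-likelihood, one test is valid for all nuisance parameters and for weakly dependent responses. It attains the boundary of an oracle that knows the laws of the nuisance and signal parameters and observes independent responses. The signal law must give no mass to a fixed set of Lebesgue measure zero. This restriction cannot be dropped in general, but for linear, Poisson, binomial and negative binomial regression with rational designs the set is just the null hypothesis. When $\log p=o(n)$ and maximum likelihood estimators are asymptotically normal on blocks of the sample, we also show that Ingster's curve, measured in efficient information, is the minimax boundary for composite hypotheses.

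*Key words and phrases.* Detection boundary, generalized linear model, large deviation, nuisance parameter, sparse mixture.

## 1. Introduction

A sequencing experiment measures thousands of genes on a few experimental units. Every gene has its own baseline level and dispersion, and a treatment may affect only a handful of genes. A test for the presence of any effect has to pool weak evidence across genes while remaining valid for all values of these nuisance parameters.

Qiu, Chen and Nettleton (2018), henceforth QCN, studied this problem by thresholding maximum likelihood estimators (MLEs) at many levels. Suppose that a fraction $p^{-\kappa}$ of the responses carry a signal of order $\sqrt{(\log p)/n}$, with maximal standardized strength $\tilde r$. Their Theorem 3 shows that the test is consistent when $\tilde r$ exceeds

$$
\mathrm{DB}(\kappa)=\begin{cases}(\kappa-1/2)_+, & 0<\kappa\le 3/4,\\ (1-\sqrt{1-\kappa})^2, & 3/4<\kappa<1.\end{cases}
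$$

That theorem leaves three matters open. It requires $\log p=o(n^{1/3})$, although their simulations have $n\le 40$ and $\log p$ up to about 9. It assumes a very accurate estimate of the null mean of the statistic, their condition (3.4), which they verify only for the Gaussian linear model. Finally, outside that model, their lower bound for composite hypotheses involves a larger quantity $r_0\ge\tilde r$, so optimality is not settled.

Our main result, Theorem 1, treats replicated designs with $n$ proportional to $\log p$. Normal approximation fails here, and the boundary is given by a Kullback–Leibler variational formula. In analytic models, one test attains it for every law of the nuisance parameters and every signal law that avoids a set of measure zero. Theorem 2 returns to the signals of QCN. Under a central limit theorem for blocks of the sample, it removes condition (3.4), allows $\log p=o(n)$, and gives a matching minimax lower bound in terms of $\tilde r$. The upper bounds allow weak dependence, and the lower bounds assume independent responses.

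The curve DB and its adaptive attainment are due to Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) and Kotekal (2021) found the boundary for general mixtures with a known null distribution. Our formula has the form of theirs, and the new point is that it can be attained under a composite null. Arias-Castro and Wang (2015) treated Poisson counts with known null means. Donoho and Kipnis (2022) allowed unknown baselines in two Poisson samples, with counts much larger or much smaller than $\log p$. Delaigle, Hall and Jin (2011) calibrated Studentized means by the bootstrap. Stoepker et al. (2020) used permutations, with one common null distribution and $n\gg\log^3p$. We know of no earlier exact boundary for general models with response-specific nuisance parameters and $n\asymp\log p$.

Our test groups the responses using most of the data, and sums a nearly unbiased estimator of zero within each group. Selecting by magnitude and then summing signs is the idea of the sign tests of Arias-Castro and Wang (2017). Exact unbiased estimators of zero are central in Linnik (1968), and McCormack (2025) studies unbiased tests algebraically. We need only approximate ones, which we construct by the auxiliary polynomial method of transcendence theory [Siegel (1949)]. Unbiased estimation of polynomials of growing degree is familiar from Cai and Low (2011).

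Section 2 sets out the model and Section 3 constructs the statistic. Sections 4 and 5 give the two boundaries, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Models and hypotheses

Let $X_{ij}$ be the observation on response $j\le p$ in row $i\le n$. It has density $f_i(\cdot;\theta_j)$, where $\theta_j$ lies in a compact convex set $\Theta\subset\mathbb R^k$ with nonempty interior. In a regression, $f_i$ depends on $i$ through the covariates, and $\theta$ collects the coefficients and the dispersion.

The design is *replicated* if $f_i(\cdot;\theta)=f_\theta$ for all $i$. A row is then one run of a basic design, such as a Latin square, and $X_{ij}$ is the vector of measurements in that run. We write $P_\theta$, $\mathrm E_\theta$ and $f_\theta^n$ for the law, expectation and density of a column with parameter $\theta$. Limits are taken as $n\to\infty$ and $p=p_n\to\infty$.

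Let $D$ be a $d\times k$ matrix of rank $d\ge1$, and suppose $\Theta_0=\{\theta\in\Theta:D\theta=0\}$ is nonempty. We test

$$
H_0:\ \theta_j\in\Theta_0\text{ for all }j\qquad\text{vs.}\qquad H_a:\ \theta_j\overset{\text{i.i.d.}}{\sim}(1-\varepsilon)q_0+\varepsilon q_1,
$$

where $\varepsilon=p^{-\kappa}$ and $0<\kappa<1$. Here $q_0$ is a *background law* on $\Theta_0$ and $q_1$ is a *signal law* on $\Theta$. The size of a test is its largest rejection probability over $H_0$.

We call the signal *undetectable* if every test of $\theta_j\overset{\text{i.i.d.}}{\sim}q_0$ against $H_a$ has $\liminf(\text{Type I error}+\text{Type II error})\ge1$. Such tests may use $\kappa$, $q_0$ and $q_1$.

**C1.** The densities are positive on a common set, and
$$|\log f_i(x;\theta)-\log f_i(x;\theta')|\le H_i(x)|\theta-\theta'|,$$
where $\sup_{i,\theta}\mathrm E_\theta e^{cH_i}<\infty$ for some $c>0$. In a replicated design, $H_i=H$.

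**C2.** Given the parameters, the rows are independent. If $\rho_{jl}$ is the largest, over $i$, of the maximal correlations between $X_{ij}$ and $X_{il}$, then $\max_j\sum_l\rho_{jl}\le R$ for a known $R=p^{o(1)}$ with $R\ge 1$.

**C3.** The design is replicated. For some function $g$ with values in $[-1,1]^k$, the map $\xi(\theta)=\mathrm E_\theta g(X_{1j})$ extends to a real analytic map on a connected open set containing $\Theta$, and its Jacobian determinant is not identically zero.

The geometric $\rho$-mixing assumed by QCN gives bounded sums in C2, so one may take $R=\log p$. Condition C1 holds in their four regression models with bounded covariates, taking $H_i(x)=C(1+|x|)$ for counts and $C(1+|x|^2)$ for Gaussian responses.

For discrete data, C3 holds if each outcome probability is analytic in $\theta$ and the Fisher information is nonsingular at one point. The gradients of these probabilities then span $\mathbb R^k$, so $g$ can consist of $k$ indicators. This covers probit regression and negative binomial regression with unknown dispersion, with arbitrary real covariates in the basic design.

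## 3. Filtered statistics

Split the rows into sets $I_1$ and $I_2$. A *filter* is a function $F$ of the $I_1$ part of a column whose mean $h(\theta)=\mathrm E_\theta F$ satisfies

$$
\sup_{\theta\in\Theta}\mathrm E_\theta F^2\le1,\qquad \sup_{\theta\in\Theta_0}|h(\theta)|\le p^{-1/2}. \tag{3.1}
$$

Let $\mathcal A$ be a finite family of events concerning the $I_2$ part of a column. For $A\in\mathcal A$, let $N_A$ be the number of columns that fall in $A$, and let $S_A$ be the sum of their filter values. With $0/0=0$, we reject $H_0$ when

$$
\max_{A\in\mathcal A}\frac{S_A}{\sqrt{N_A}}>\sqrt{2R|\mathcal A|/\alpha}. \tag{3.2}
$$

The null probabilities of the events do not enter (3.2), so no centering has to be estimated. Put

$$
M_l(A)=\int P_\theta(A)\,dq_l(\theta)\quad(l=0,1),\qquad a(A)=\int P_\theta(A)h(\theta)\,dq_1(\theta).
$$

**Lemma 1.** *Assume C2 and (3.1). The test (3.2) has size at most $\alpha$. Its power tends to 1 if $|\mathcal A|/\alpha=p^{o(1)}$ and, for some $\delta>0$ and all large $n$, there is $A\in\mathcal A$ with $a(A)>0$ and*

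$$
\frac{p\varepsilon^2a(A)^2}{M_0(A)+\varepsilon M_1(A)}\ge p^{\delta}. \tag{3.3}
$$

From now on $\alpha=1/\log p$. When $n\asymp\log p$, the bias allowed in (3.1) is exponentially small in $n$, yet the filter can use only $o(n)$ rows without moving the boundary. The next result shows that this is possible.

**Proposition 1.** *Assume C3 and $\log p=O(n)$. There are functions $F_n$ of $o(n)$ rows, and a set $E\subset\Theta$ of Lebesgue measure zero, such that for all large $n$, (3.1) holds and the mean $h_n$ is nonnegative, and*

$$
n^{-1}\log h_n(\theta)\to0\qquad\text{for every }\theta\in\Theta\setminus E. \tag{3.4}
$$

*Both $F_n$ and $E$ depend only on the model and on $D$.*

For common generalized linear models there is an exact filter. It uses integer contrasts, as do the Markov moves of Diaconis and Sturmfels (1998).

**Proposition 2.** *In a replicated design, suppose each $X_{ij}$ consists of independent measurements with linear predictor $Z\beta$ and the identity, log or logit link, with second moments bounded on $\Theta$. Suppose that $Z$ is rational and of full column rank, and that the hypothesis is $D_0\beta=0$ with $D_0$ rational. Then the conclusion of Proposition 1 holds with $E=\Theta_0$, for a fixed filter that uses a bounded number of rows and has mean zero on $\Theta_0$.*

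## 4. The boundary for logarithmic sample sizes

Suppose that the design is replicated and $n/\log p\to\tau\in(0,\infty)$. Signals of order $\sqrt{(\log p)/n}$ no longer shrink, so we take $q_0$ and $q_1$ fixed, with supports $\mathcal K$ and $\mathcal S$.

For a law $Q$ of one replicate, let $\mathrm{KL}(Q,\theta)$ be its Kullback–Leibler divergence from $f_\theta$, and let $\mathrm{KL}(Q,G)=\inf_{\theta\in G}\mathrm{KL}(Q,\theta)$. Define

$$
\kappa^*=\sup_Q\ \min\Big\{1-\tau\,\mathrm{KL}(Q,\mathcal S),\ \ \tfrac12-\tau\,\mathrm{KL}(Q,\mathcal S)+\tfrac\tau2\,\mathrm{KL}(Q,\mathcal K)\Big\}, \tag{4.1}
$$

where $Q$ ranges over laws with $\mathrm{KL}(Q,\mathcal S)<\infty$. Taking $Q=f_\theta$ with $\theta\in\mathcal S$ shows that $1/2\le\kappa^*\le1$. The first term asks that some signal columns look like samples from $Q$. The second asks that their number exceed the square root of the number of null columns that do.

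In place of threshold levels we use strata of the likelihood function. Fix $\theta_\circ\in\Theta$, let $\omega=n^{-1/(2k)}$, and let $\mathcal N$ be an $\omega$-net of $\Theta$ with $O(\sqrt n)$ points. For a column, let $\bar\ell(\theta)$ and $\bar H$ be the averages over $I_2$ of $\log(f_\theta/f_{\theta_\circ})$ and of $H$. Let $\mathcal A$ be the partition of $\{\bar H\le\log n\}$ according to the value of

$$
\big(\lfloor\bar\ell(u)/\omega\rfloor\big)_{u\in\mathcal N}.
$$

Under C1, $\log|\mathcal A|=O(\sqrt n\log n)=o(\log p)$. The *stratified test* is (3.2) with this family and the filter of Proposition 1 or 2. It does not depend on $\kappa$, $q_0$ or $q_1$.

**Theorem 1.** *Suppose that the design is replicated, C1 holds and $n/\log p\to\tau\in(0,\infty)$.*

(i) *Assume C2, and either C3 or the conditions of Proposition 2, with the corresponding set $E$. The size of the stratified test tends to 0. Its power tends to 1 whenever $\kappa<\kappa^*$ and $q_1(E)=0$.*

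(ii) *If the responses are independent given the parameters and $\kappa>\kappa^*$, the signal is undetectable.*

Thus not knowing the $p$ nuisance parameters, or their law, costs nothing in the boundary relative to an oracle that knows $q_0$ and $q_1$. The condition $q_1(E)=0$ holds for every signal law with a Lebesgue density. Under Proposition 2, it says only that signals violate the null hypothesis. The choice $\mathcal K=\Theta_0$ gives the minimax boundary over backgrounds.

For Poisson and logistic regression, (4.1) reduces to a finite-dimensional formula.

**Corollary 1.** *Suppose that $f_\theta(x)=\exp\{\theta't(x)-\Lambda(\theta)\}$ with $\Lambda$ finite on $\mathbb R^k$, and that $\mathcal K$ is convex. With $\Psi_\gamma(\theta_1,\theta_0)=\log\int f_{\theta_1}^\gamma f_{\theta_0}^{1-\gamma}$,*

$$
\kappa^*=\max_{\theta_1\in\mathcal S}\ \min_{1\le\gamma\le2,\ \theta_0\in\mathcal K}\ \frac{1+\tau\Psi_\gamma(\theta_1,\theta_0)}{\gamma}.
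$$

Consider two Poisson groups with signal means $(\lambda_1,\lambda_2)$. Let the common null mean range over an interval containing $\lambda_1$ and $\lambda_2$. The minimizing null mean is $\bar\lambda_\gamma=\{(\lambda_1^\gamma+\lambda_2^\gamma)/2\}^{1/\gamma}$, which gives

$$
\kappa^*=\min_{1\le\gamma\le2}\{1/\gamma+2\tau(\bar\lambda_\gamma-\bar\lambda_1)\}.
$$

For $\tau=0.4$, the signals $(1,e)$ and $(1,1/e)$ have $\kappa^*\approx0.651$ and $0.556$. Measured from the base point $(1,1)$, both have $\tilde r=0.1$, for which DB would predict $0.6$. So $\tilde r$ does not determine the boundary in this regime.

The exceptional set cannot in general be reduced to $\Theta_0$.

**Example.** Let a replicate be two independent Bernoulli variables with means $1/4+\eta^2$ and $1/2+\eta+\beta$, where $\eta\in[0.1,0.2]$ and $|\beta|\le1/4$. Conditions C1 and C3 hold. We test $\beta=0$ with independent responses. Let $q_0$ be uniform in $\eta$, and let $q_1$ be the point mass at $\theta_1=(\eta,\beta)=(0.1,-0.2)$.

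The null likelihood of a column is a polynomial in $\eta$ of degree at most $3n$, and its value at $\eta=-0.1$ is $f^n_{\theta_1}$. Let $\pi_l$ be the orthonormal Legendre polynomials for $q_0$, and put $\sigma_n(\eta)=\sum_{l\le3n}\pi_l(\eta)\pi_l(-0.1)$. Then

$$
\int\sigma_n\,dq_0=1,\qquad \int f^n_{(\eta,0)}\sigma_n\,dq_0=f^n_{\theta_1},\qquad |\sigma_n|\le C^n\ \text{ on }[0.1,0.2],
$$

for an absolute constant $C$. If $\tau\log C<\kappa$, then for large $n$ the measure $(1-\varepsilon+\varepsilon\sigma_n)q_0$ is a probability law on $\Theta_0$. It produces exactly the same data as $H_a$. No test then has power above its size, even for $\kappa=1/4<\kappa^*$.

## 5. Faint signals

We now let $\log p=o(n)$ and no longer require replication or analyticity. Put $\delta_n=\sqrt{2(\log p)/n}$. Let $q_1$ be the law of

$$
\theta=\theta_0+\delta_nr,\qquad(\theta_0,r)\sim\Pi, \tag{5.1}
$$

where $\Pi$ is fixed and has compact support in $(\Theta_0\cap\operatorname{int}\Theta)\times\mathbb R^k$.

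**C4.** The score $\nabla_\theta\log f_i(x;\theta)$ exists and is $H_i(x)$-Lipschitz in $\theta$. The average Fisher information of the $n$ rows converges, uniformly on $\Theta$, to a continuous positive definite matrix $I(\theta)$.

Let $V=DI^{-1}D'$. As in QCN, the maximal standardized strength is

$$
\tilde r=\max_{(\theta_0,r)\in\operatorname{supp}\Pi}r'D'V(\theta_0)^{-1}Dr.
$$

Put $B=\lfloor\log p\rfloor$ and $w_n(\theta)=\sqrt{n/B}\,V(\theta)^{-1/2}D\theta$.

**C5.** There are $B$ disjoint blocks of rows, with statistics $W_1,\dots,W_B\in\mathbb R^d$ computed from them. For some $K_n\to\infty$ and a known positive $\eta_n\to0$, the distribution function of each $W_b$ is uniformly within $\eta_n$ of that of $N(w_n(\theta),I_d)$ whenever $|w_n(\theta)|\le K_n$.

The intended choice is the block Wald vector $W_b=\sqrt{n/B}\,V(\hat\theta_b)^{-1/2}D\hat\theta_b$, where $\hat\theta_b$ is the MLE from block $b$. In a replicated design the blocks have size $\lfloor n/B\rfloor\to\infty$. Slutsky's theorem and a diagonal argument then give C5 whenever the MLE is efficient and asymptotically normal uniformly on $\Theta$. For other designs, the blocks must be representative of the whole design. The sequence $\eta_n$ may tend to zero arbitrarily slowly.

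Let $B_1=2\lceil B/\sqrt{\log(1/\eta_n)}\rceil$, and write $\operatorname{sgn}(x)=1$ for $x>0$ and $-1$ otherwise. Let $[\,\cdot\,]_T$ clip each coordinate to $[-T,T]$. The *block thresholding test* is (3.2) with

$$
F=\frac1d\sum_{l=1}^d\prod_{b\le B_1}\operatorname{sgn}(W_{bl}),\qquad A(T,x)=\Big\{\Big|\frac1{B-B_1}\sum_{b>B_1}[W_b]_T\Big|\ge x\Big\},
$$

where $T\in\{1,\dots,B\}$ and $x\in\{1/B,2/B,\dots,2\}$.

**Theorem 2.** *Assume C1, C4, (5.1) and $\log p=o(n)$.*

(i) *Under C2 and C5, the size of the block thresholding test tends to 0. If $\tilde r>\mathrm{DB}(\kappa)$, its power tends to 1 for every sequence of background laws.*

(ii) *Suppose that the responses are independent given the parameters and $\tilde r<\mathrm{DB}(\kappa)$. Then the signal is undetectable for some sequence of background laws. If $\theta_0$ has a bounded density on $\ker D$ under $\Pi$, it is undetectable for every fixed background whose density is bounded away from zero on a neighborhood of the support of $\theta_0$.*

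Part (i) needs neither condition (3.4) of QCN nor a moderate deviation expansion for the MLE. Part (ii) has $\tilde r$ where their Theorem 5 has $r_0$. The settings differ in one respect: they give the background and the base point $\theta_0$ the same law, whereas our background is either least favorable or extends slightly beyond the base points.

## 6. Discussion

Theorem 1 is proved for replicated designs, and neither theorem covers points on the boundary. With dependent responses, the true boundary may be more favorable than the one attained here. The filters and the critical value lose factors of order $p^{o(1)}$. These do not affect the boundary but may be large in practice, and we make no claim about finite-sample power.

## Appendix

**Proof of Lemma 1.** For independent pairs $(U_i,V_i)$, the maximal correlation between $(U_i)_i$ and $(V_i)_i$ is the largest of the maximal correlations of the pairs [Witsenhausen (1975)]. Hence, given the parameters, functions $g_j$ of the columns with standard deviations $\sigma_j$ satisfy

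$$
\operatorname{Var}\Big(\sum_jg_j\Big)\le\sum_{j,l}\rho_{jl}\sigma_j\sigma_l\le R\sum_j\mathrm Eg_j^2. \tag{A.1}
$$

Under $H_0$, condition on the rows in $I_2$. By (3.1) and (A.1), the conditional mean of $S_A^2$ is at most $RN_A+N_A^2/p\le2RN_A$. Markov's inequality and a union bound give the size.

Under $H_a$, let $v=M_0(A)+\varepsilon M_1(A)$. Since $M_0(A)\le\sqrt v$, we have

$$
\mathrm ES_A\ge p\varepsilon a(A)-\sqrt p\,M_0(A)\ge(p^{\delta/2}-1)\sqrt{pv}.
$$

Also $\mathrm EN_A\le pv$. By (A.1) and the independence of the $\theta_j$, $\operatorname{Var}S_A\le(R+1)pv$. So, with probability tending to 1, $S_A\ge p^{\delta/2}\sqrt{pv}/2$ and $N_A\le p^{\delta/2}pv$. The statistic is then at least $p^{\delta/4}/2$, while the critical value is $p^{o(1)}$. □

**Proof of Proposition 1.** Let $\nu=\lceil n^{(2k+1)/(2k+2)}\rceil$ and $T=\lceil\nu^{1+1/k}\rceil$. Then $\nu\log n=o(n)$ and $T\ge n^{1+1/(2k)}$.

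*An auxiliary polynomial.* Identify $\ker D$ with $\mathbb R^{k-d}$. By compactness, there is $\varrho>0$ with the following property. Around each point of $\Theta_0$, the restriction of $\xi$ to $\ker D$ extends holomorphically to the complex ball of radius $2\varrho$, with components bounded by 2. Cover $\Theta_0$ by a fixed finite number of balls of radius $\varrho$ centered in $\Theta_0$.

We seek a real polynomial $\varphi$ of degree at most $\nu$ in $k$ variables such that all derivatives of $\varphi\circ\xi$ along $\ker D$ of order less than $T$ vanish at these centers. The number of linear conditions is $O(T^{k-1})=O(\nu^{k-1/k})$, and there are at least $\nu^k/k!$ coefficients. A nonzero solution $\varphi_n$ therefore exists for large $n$. Scale it so that the absolute values of its coefficients sum to 1.

On the complex balls, $|\varphi_n\circ\xi|\le2^\nu$. The Schwarz lemma, applied on complex lines through the centers, gives $|\varphi_n\circ\xi|\le2^{\nu-T}$ on $\Theta_0$.

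*The filter.* Replace each monomial $x_{l_1}\cdots x_{l_s}$ of $\varphi_n$ by $g_{l_1}(X_{1j})\cdots g_{l_s}(X_{sj})$. This gives an unbiased estimator of $\varphi_n(\xi(\theta))$ that uses $\nu$ rows and is bounded by 1. Let $F_n$ be the product of two such estimators on disjoint rows. Then $h_n=(\varphi_n\circ\xi)^2\ge0$. On $\Theta_0$ we have $h_n\le4^{\nu-T}\le p^{-1/2}$ for large $n$, so (3.1) holds.

*The exceptional set.* Let $U=[-1,1]^k$, and expand $\varphi_n$ in products of Chebyshev polynomials. There are at most $(\nu+1)^k$ terms. Each has a coefficient of modulus at most $2^k\sup_U|\varphi_n|$, and the absolute monomial coefficients of each product sum to at most $3^\nu$. Our normalization thus implies $\sup_U|\varphi_n|\ge C^{-\nu}$, with $C$ depending only on $k$.

The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $U\subset\mathbb R^k$, a subset $G$ of positive volume $|G|$ and a polynomial $\varphi$ of degree at most $\nu$,

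$$
\sup_U|\varphi|\le(4k|U|/|G|)^\nu\sup_G|\varphi|.
$$

It follows that $G_n=\{x\in U:|\varphi_n(x)|\le n^{-2\nu}\}$ has volume $O(n^{-2})$. By the Borel–Cantelli lemma, $\limsup G_n$ has volume zero.

The Jacobian determinant of $\xi$ is analytic and not identically zero, so it vanishes only on a set of measure zero. Elsewhere $\xi$ is a local diffeomorphism. Hence $E=\Theta\cap\xi^{-1}(\limsup G_n)$ has measure zero. For $\theta\notin E$ we eventually have $n^{-4\nu}\le h_n(\theta)\le1$, which proves (3.4). □

**Proof of Proposition 2.** Write $D_0=CZ$ with $C$ rational, and scale each row of $C$ to an integer vector $c$. With $\zeta=Z\beta$, the hypothesis is that $c'\zeta=0$ for each such $c$. Let $y_s$ denote the $s$th measurement in a replicate.

For the identity link, put $Y_c=c'y$. For the log link, let $(u_s,\bar u_s)=(y_s,1)$. For the logit link with $n_s$ trials, let $(u_s,\bar u_s)=(y_s/n_s,1-y_s/n_s)$. In the last two cases $\mathrm Eu_s/\mathrm E\bar u_s=e^{\zeta_s}$.

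For these two links, multiply over $s$ a total of $|c_s|$ copies of $u_s$ if $c_s>0$, or of $\bar u_s$ if $c_s<0$, taking the copies from different replicates. Form a second product with $u$ and $\bar u$ interchanged, and let $Y_c$ be the difference. The two products have positive means with ratio $e^{c'\zeta}$.

In every case, $\mathrm EY_c=0$ exactly when $c'\zeta=0$. Let $F$ be a positive multiple of $\sum_cY_cY_c^*$, where $Y_c^*$ is a copy of $Y_c$ computed from other rows. Choose the multiple so that $\sup_\Theta\mathrm E_\theta F^2\le1$. The mean of $F$ is proportional to $\sum_c(\mathrm EY_c)^2$, which is zero on $\Theta_0$ and positive elsewhere. □

For the lower bounds, let $m_l=\int f_\theta^n\,dq_l(\theta)$ and $\Gamma(x,y)=x^2/(x+y)$. The function $\Gamma$ is jointly convex and decreasing in $y$, and

$$
\Gamma(x,y)\le x\min(1,x/y)\le x^\gamma y^{1-\gamma}\qquad(1\le\gamma\le2). \tag{A.2}
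$$

**Lemma 2.** *Suppose that the responses are independent given the parameters and $\kappa>1/2$. Let $J=\int\Gamma(\varepsilon m_1,m_0)$. If $pJ\to0$, the signal is undetectable.*

**Proof.** Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$, the squared Hellinger distance between $m_0$ and $(1-\varepsilon)m_0+\varepsilon m_1$ is at most

$$
\int\frac{\varepsilon^2(m_1-m_0)^2}{m_0+\varepsilon m_1}\le\varepsilon^2+J.
$$

For $p$ independent columns it is at most $p(\varepsilon^2+J)\to0$. The total variation distance therefore tends to 0. □

**Proof of Theorem 1.** We first note a consequence of C1. If $\mathrm{KL}(Q,\theta)<\infty$, the entropy inequality gives $c\,\mathrm E_QH\le\mathrm{KL}(Q,\theta)+\log\mathrm E_\theta e^{cH}<\infty$. Hence

$$
\mathrm{KL}(Q,\theta')=\mathrm{KL}(Q,\theta)+\mathrm E_Q\log(f_\theta/f_{\theta'})
$$

is finite and Lipschitz in $\theta'$.

*Part* (i). The size statement follows from Lemma 1. Let $\kappa<\kappa^*$, and choose $Q$ for which both terms in (4.1) exceed $\kappa$. Put $s=\tau\mathrm{KL}(Q,\mathcal S)$ and $u=\tau\mathrm{KL}(Q,\mathcal K)$, so that

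$$
1-\kappa-s>0,\qquad 1-2\kappa-2s+u>0. \tag{A.3}
$$

Let $\theta_1\in\mathcal S$ attain $\mathrm{KL}(Q,\mathcal S)$, and let $n'=|I_2|=n-o(n)$.

The log-likelihood ratios have a $Q$-integrable Lipschitz constant, so the uniform law of large numbers holds under $Q$. There are therefore events $G_n$, with $Q^{n'}(G_n)\to1$, on which $\bar H\le\log n$ and

$$
\frac1{n'}\sum_{i\in I_2}\log\frac{dQ}{f_\theta\,d\mu}(X_i)=\mathrm{KL}(Q,\theta)+o(1)
$$

uniformly in $\theta$ and in the sample. Here $\mu$ is the dominating measure. For large $n$, some stratum $A$ has $Q^{n'}(A\cap G_n)\ge1/(2|\mathcal A|)$. A change of measure gives

$$
\pi:=P_{\theta_1}(A)\ge p^{-s-o(1)}.
$$

For two samples in one stratum, the functions $\bar\ell$ differ by at most $\omega(1+2\log n)=o(1)$ on all of $\Theta$. Since $A$ meets $G_n$, we have throughout $A$

$$
\bar\ell(\theta)-\bar\ell(\theta_1)=\mathrm{KL}(Q,\theta_1)-\mathrm{KL}(Q,\theta)+o(1).
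$$

Integrating over $A$ gives, uniformly in $\theta$,

$$
P_\theta(A)=\pi\,p^{\,s-\tau\mathrm{KL}(Q,\theta)+o(1)}. \tag{A.4}
$$

In particular, $M_1(A)\le\pi p^{o(1)}$ and $M_0(A)\le\pi p^{s-u+o(1)}$.

Fix $\delta>0$. The set $\{\theta:\tau\mathrm{KL}(Q,\theta)<s+\delta\}$ is a neighborhood of $\theta_1$ in $\Theta$, so it has positive $q_1$-mass. By (3.4) and $q_1(E)=0$, for large $n$ at least half of this mass lies where $h_n\ge p^{-\delta}$. As $h_n\ge0$ everywhere, (A.4) gives $a(A)\ge\pi p^{-2\delta-o(1)}$. Since $\delta$ is arbitrary, $a(A)\ge\pi p^{-o(1)}$.

The left side of (3.3) is therefore at least

$$
\pi\,p^{\min\{1-2\kappa-s+u,\ 1-\kappa\}-o(1)}\ge p^{\min\{1-2\kappa-2s+u,\ 1-\kappa-s\}-o(1)}.
$$

By (A.3), Lemma 1 applies.

*Part* (ii). Here $\kappa>\kappa^*\ge1/2$. By convexity, $J\le\sup_{\theta_1\in\mathcal S}\int\Gamma(\varepsilon f^n_{\theta_1},m_0)$. Fix $\theta_1\in\mathcal S$; the bounds below are uniform in this choice. Define

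$$
Y=\min_{\theta\in\mathcal K}f^n_{\theta_1}/f^n_\theta,
$$

and now let $\bar H$ be the average over all rows.

By C1 and Chernoff's bound, there is a constant $M$ with $\sup_\theta P_\theta(\bar H>M)\le p^{-2}$ for large $n$. For $\delta>0$, compactness shows that all balls of radius $\delta$ centered in $\mathcal K$ have $q_0$-mass at least some $c_\delta\in(0,1]$. On $\{\bar H\le M\}$ we thus have $m_0\ge c_\delta e^{-nM\delta}f^n_{\theta_1}/Y$. By (A.2),

$$
\int\Gamma(\varepsilon f^n_{\theta_1},m_0)\le p^{-2}+c_\delta^{-1}e^{nM\delta}\,\varepsilon\,\mathrm E_{\theta_1}\min(1,\varepsilon Y). \tag{A.5}
$$

We bound the tail of $Y$ by the conditioning argument of Csiszár (1984). Suppose that $\pi_t=P_{\theta_1}(Y\ge e^{nt})>0$. Conditionally on this event, the rows are exchangeable, with a common marginal law $Q$. The conditional law has divergence $\log(1/\pi_t)$ from $P_{\theta_1}$. Superadditivity of divergence from a product measure gives

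$$
n\,\mathrm{KL}(Q,\theta_1)\le\log(1/\pi_t).
$$

For every $\theta\in\mathcal K$,

$$
\mathrm{KL}(Q,\theta)-\mathrm{KL}(Q,\theta_1)=\mathrm E_{\theta_1}\big[n^{-1}\log(f^n_{\theta_1}/f^n_\theta)\,\big|\,Y\ge e^{nt}\big]\ge t.
$$

Inserting this $Q$ in (4.1) yields

$$
\tau\,\mathrm{KL}(Q,\theta_1)\ge\min\{1-\kappa^*,\ 1-2\kappa^*+\tau t\}.
$$

With $p_*=e^{n/\tau}=p^{1+o(1)}$, it follows that for all $y>0$,

$$
P_{\theta_1}(Y\ge y)\le p_*^{\kappa^*-1}+p_*^{2\kappa^*-1}/y.
$$

Using the trivial bound for $y\le1$, we obtain

$$
\mathrm E_{\theta_1}\min(1,\varepsilon Y)=\varepsilon\int_0^{1/\varepsilon}P_{\theta_1}(Y\ge y)\,dy\le\varepsilon+p_*^{\kappa^*-1}+\varepsilon p_*^{2\kappa^*-1}\log(1/\varepsilon).
$$

After multiplication by $p\varepsilon$, each term is at most $p^{-(\kappa-\kappa^*)+o(1)}$. By (A.5),

$$
pJ\le p^{-1}+p^{\tau M\delta-(\kappa-\kappa^*)+o(1)}.
$$

Choose $\delta$ small and apply Lemma 2. □

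**Proof of Corollary 1.** Both terms in (4.1) decrease in $\mathrm{KL}(Q,\mathcal S)$, so it suffices to treat $\mathcal S=\{\theta_1\}$. Fix $\gamma\in[1,2]$ and $\theta_0\in\mathcal K$, and put $\theta_\gamma=\gamma\theta_1+(1-\gamma)\theta_0$. Average the two terms with weights $2/\gamma-1$ and $2-2/\gamma$. Their minimum is then at most

$$
\frac{1+\tau\{(\gamma-1)\mathrm{KL}(Q,\theta_0)-\gamma\mathrm{KL}(Q,\theta_1)\}}{\gamma}=\frac{1+\tau\{\Psi_\gamma-\mathrm{KL}(Q,\theta_\gamma)\}}{\gamma}\le\frac{1+\tau\Psi_\gamma}{\gamma}.
$$

Conversely, let $(\gamma,\theta_0)$ minimize the last expression, and take $Q=f_{\theta_\gamma}$. If $\gamma>1$, the first-order condition in $\theta_0$ says that $\theta_0$ minimizes the convex function $\mathrm{KL}(Q,\cdot)$ on $\mathcal K$. If $\gamma=1$, the expression does not depend on $\theta_0$, and we choose $\theta_0$ to be such a minimizer.

The derivative of the expression in $\gamma$ is $\gamma^{-2}\{\tau\mathrm{KL}(Q,\theta_0)-1\}$. So $\tau\mathrm{KL}(Q,\mathcal K)$ equals 1 if $1<\gamma<2$, is at least 1 if $\gamma=1$, and is at most 1 if $\gamma=2$. In each case the weighted average equals the minimum of the two terms, and all the inequalities above are equalities. □

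**Proof of Theorem 2.** *Part* (i). We first check the filter. We have $B_1=o(\log p)$, and $(4\eta_n)^{B_1}\le p^{-3}$ for large $n$. When $|w_n|\le K_n$, the mean of $\operatorname{sgn}(W_{bl})$ is within $2\eta_n$ of $2\Phi(w_{n,l})-1$, where $\Phi$ is the standard normal distribution function. On $\Theta_0$ this gives $|h|\le p^{-3}$. Hence (3.1) holds, and Lemma 1 gives the size.

Since $B_1$ is even, a product of these means can be negative only if two factors have opposite signs. All its factors are then at most $4\eta_n$ in modulus. Thus $h\ge-p^{-3}$ whenever $|w_n|\le K_n$. If also $|w_n|$ is bounded away from zero, one of the $d$ products is at least $c^{B_1}$ for a constant $c>0$, and so $h\ge p^{-o(1)}$.

Next we estimate the selection probabilities. Fix $T$. By C5, the difference between $\mathrm E_\theta e^{\lambda'[W_b]_T}$ and its Gaussian counterpart tends to 0, uniformly over $b$, $|\lambda|\le T$ and $|w_n(\theta)|\le T$. By a diagonal argument, the same holds along some integers $T_n\to\infty$ with $T_n\le B$. Consequently, if $w_n(\theta_n)\to w$, then for every $\lambda$,

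$$
\max_b\Big|\log\mathrm E_{\theta_n}e^{\lambda'[W_b]_{T_n}}-\lambda'w-|\lambda|^2/2\Big|\to0.
$$

The Gärtner–Ellis theorem [Dembo and Zeitouni (1998), Theorem 2.3.6] says that convergence of the scaled cumulant generating functions to a finite differentiable limit gives a large deviation principle, whose rate is the Legendre transform of the limit. Here it applies to the average of the clipped vectors, with speed $B-B_1\sim\log p$ and rate $|y-w|^2/2$. Arguing along subsequences, we find that for $x_n\to x>0$,

$$
P_\theta\{A(T_n,x_n)\}=p^{-(x-|w_n(\theta)|)_+^2/2+o(1)}, \tag{A.6}
$$

uniformly over $\theta$ with $w_n(\theta)$ bounded.

Put $s=\min(1,4\tilde r)$ and $t=(\sqrt s-\sqrt{\tilde r})_+^2$. Choose grid points $x_n\to\sqrt{2s}$, and let $A=A(T_n,x_n)$. Under (5.1), $w_n(\theta)\to\sqrt2\,V(\theta_0)^{-1/2}Dr$ uniformly. So (A.6) gives $M_0(A)\le p^{-s+o(1)}$ and $M_1(A)\le p^{-t+o(1)}$.

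Every neighborhood of a point attaining $\tilde r$ has positive $\Pi$-mass. Together with (A.6) and the bounds on $h$, this gives $a(A)\ge p^{-t-o(1)}$. The left side of (3.3) is thus at least

$$
p^{\min\{1-2\kappa-2t+s,\ 1-\kappa-t\}-o(1)}.
$$

For $\tilde r\le1/4$, the minimum is positive when $\kappa<1/2+\tilde r$. For $\tilde r>1/4$, it is positive when $\kappa<1-(1-\sqrt{\tilde r})_+^2$. Both conditions are the statement $\tilde r>\mathrm{DB}(\kappa)$, so Lemma 1 applies.

*Part* (ii). Necessarily $\kappa>1/2$. Choose $r_1$ with $\tilde r<r_1<\mathrm{DB}(\kappa)$. Let $u=I^{-1}D'V^{-1}Dr$, with the matrices evaluated at $\theta_0$. Then $r-u\in\ker D$ and $u'Iu\le\tilde r$.

Approximate $r-u$ uniformly by a function $v(\theta_0,r)$ that takes finitely many values in $\ker D$, closely enough that $(r-v)'I(\theta_0)(r-v)\le r_1$. For large $n$, the point $\theta^\circ=\theta_0+\delta_nv$ lies in $\Theta_0$. Let $q_n^\circ$ be its law.

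We prove undetectability whenever $q_0\ge cq_n^\circ$ for a fixed $c\in(0,1]$. This covers $q_0=q_n^\circ$. It also covers the fixed backgrounds in the statement. Indeed, in that case $q_n^\circ$ is bounded by a finite sum of small translates of the law of $\theta_0$. It therefore has a bounded density, supported in the given neighborhood for large $n$.

Let $\ell_i=\log\{f_i(\cdot;\theta)/f_i(\cdot;\theta^\circ)\}$, where $\theta-\theta^\circ=\delta_n(r-v)$. Then $\mathrm E_{\theta^\circ}e^{\ell_i}=1$ and $|\ell_i|\le C\delta_nH_i$. Taylor expansion with C1 and C4 gives, uniformly and for $\gamma\in[1,2]$,

$$
\mathrm E_{\theta^\circ}e^{\gamma\ell_i}=1+\tfrac12\gamma(\gamma-1)\delta_n^2(r-v)'I_i(\theta^\circ)(r-v)+O(\delta_n^3),
$$

where $I_i$ is the Fisher information of row $i$. Since $n\delta_n^3=o(\log p)$, multiplying over the rows gives

$$
\int(f_\theta^n)^\gamma(f_{\theta^\circ}^n)^{1-\gamma}\le p^{\gamma(\gamma-1)r_1+o(1)}.
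$$

Now $m_1=\int f_\theta^n\,d\Pi$ and $m_0\ge c\int f^n_{\theta^\circ}\,d\Pi$. Joint convexity of $\Gamma$ and (A.2) yield

$$
pJ\le c^{-1}p^{\,1-\gamma\kappa+\gamma(\gamma-1)r_1+o(1)}.
$$

Take $\gamma=2$ if $\kappa\le3/4$, and $\gamma=1/(1-\sqrt{1-\kappa})$ otherwise. In both cases the exponent equals $\gamma(\gamma-1)\{r_1-\mathrm{DB}(\kappa)\}+o(1)$, which is negative for large $n$. Lemma 2 completes the proof. □

## References

Arias-Castro, E. and Wang, M. (2015). The sparse Poisson means model. *Electron. J. Stat.* **9** 2170–2201.

Arias-Castro, E. and Wang, M. (2017). Distribution-free tests for sparse heterogeneous mixtures. *TEST* **26** 71–94.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR-Izv.* **7** 345–356.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** 1012–1041.

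Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* **60** 2217–2232.

Csiszár, I. (1984). Sanov property, generalized $I$-projection and a conditional limit theorem. *Ann. Probab.* **12** 768–793.

Delaigle, A., Hall, P. and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. *J. R. Stat. Soc. Ser. B* **73** 283–301.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* **26** 363–397.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.

Donoho, D. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Ann. Statist.* **50** 1447–1472.

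Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

Kotekal, S. (2021). Statistical limits of sparse mixture detection. arXiv:2104.02507.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. Amer. Math. Soc., Providence, RI.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Qiu, Y., Chen, S. X. and Nettleton, D. (2018). Detecting rare and faint signals via thresholding maximum likelihood estimators. *Ann. Statist.* **46** 895–923.

Siegel, C. L. (1949). *Transcendental Numbers*. Princeton Univ. Press, Princeton, NJ.

Stoepker, I. V., Castro, R. M., Arias-Castro, E. and van den Heuvel, E. (2020). Anomaly detection for a large number of streams: A permutation-based higher criticism approach. arXiv:2009.03117.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* **28** 100–113.
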